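# Optimal Rates for Learning the Covariance of a Gaussian Process on the Manifold of Non-decreasing Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samir, Loubes, Yao and Bachoc showed that a radial covariance on the space of increasing distribution functions is microergodic up to an additive constant. We determine how fast it can be learned from $n$ noisy observations of one path. We consider all continuous radial covariances that are valid in every dimension and have variance below a fixed bound. The noise is Gaussian, with variance bounded above and away from zero. Suppose that the inputs lie, in tangent coordinates, in a convex class with Kolmogorov widths $N^{-\gamma+o(1)}$. Then the minimax rate for the variogram, on a fixed interval of distances strictly between zero and the diameter, is $n^{-1/(4\gamma+2)+o(1)}$. Maximum likelihood attains this rate on a design that we construct, and no estimator has a better exponent, even with a sequential design. For independent random inputs of smoothness $\gamma>0$ that satisfy non-degeneracy and concentration conditions, maximum likelihood attains the same rate for the covariance up to an additive constant.

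**Keywords:** Gaussian process; Microergodicity; Minimax rate; Kolmogorov width; Functional data.

## 1 Introduction

This paper asks how many observations are needed to learn the covariance of a Gaussian process whose inputs are distribution functions. The model is due to Samir, Loubes, Yao and Bachoc [15]. They represent a distribution function by a vector of a Hilbert space and take the covariance to be a function $K$ of the distance. Their Theorem 1 states that two such processes have orthogonal laws whenever $K_1-K_2$ is not constant on $[0,\pi/2]$. In the terminology of [18], the covariance is microergodic up to a constant. Theorem 3 of [3] is the analogous statement on a ball of an infinite-dimensional Hilbert space.

These two theorems are the closest earlier work. Both concern the entire noiseless path on a non-compact set, and neither gives a rate. The proof in [15] uses infinitely many orthogonal inputs of a fixed length, which no compact class contains.

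For distribution or functional inputs, maximum likelihood has been analyzed under increasing-domain asymptotics [2, 14]. Fixed-domain theory is better developed in $\mathbb R^d$. There the Matérn range is not microergodic for $d\le3$ [20], and it is for $d\ge4$ [1, 11]. Rates are known for parametric models with power-law spectra [5], and for the squared exponential kernel, whose variance and range are learned at logarithmic speed [13]. Nonparametric maximum likelihood over mixtures of Gaussian kernels is proposed for spatial data in [17].

**Applications.** In [15] the inputs are time warpings of growth curves or medical signals, the labels are noisy, and the covariance is fitted by maximum likelihood. Such warpings are usually smooth. Our results quantify the effect of this smoothness: smoother inputs vary in fewer directions, and the covariance is then harder to learn.

### 1.1 Contribution

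Let $r_n=n^{-1/(4\gamma+2)}$. For continuous radial covariances valid in every dimension, with bounded variance and non-degenerate Gaussian noise, we prove the following.

- On every convex input class with widths $N^{-\gamma+o(1)}$, we replace orthogonality by an exponential bound for $n$ noisy observations. One design separates all pairs of variograms that differ by $n^\varepsilon r_n$ on a fixed interval (Theorem 1).
- The exponent of $r_n$ is optimal, even for sequential designs and a one-parameter model (Theorem 2).
- Independent random inputs satisfying conditions (A1)–(A4) below give the same separation for the covariance up to a constant (Theorem 3).
- On these designs, maximum likelihood attains the rate, without a parametric assumption (Theorem 4).

Section 2 describes the observations and the input space. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

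## 2 Proposed Framework

### 2.1 Problem Formulation

Let $\mathcal F$ be the set of distribution functions on $[0,1]$ with an almost everywhere positive density, and let $Z$ be a centered Gaussian process on $\mathcal F$. A *design* is a list of inputs $F_1,\dots,F_n$, with repetitions allowed. We observe $y=(y_1,\dots,y_n)$, where $y_i$ is $Z(F_i)$ plus an independent $\mathcal N(0,\rho)$ error. A design is *sequential* if each input may depend on the earlier observations and on independent randomness.

### 2.2 Background and Space of Representations

Let $\mathcal E=\{v\in L^2[0,1]:\int v=0\}$. As in [15], an element $F$ with density $f$ is represented by

$$x(F)=\log_1\sqrt f=\frac{\vartheta}{\sin\vartheta}\big(\sqrt f-\cos\vartheta\big)\in\mathcal E,\qquad \vartheta=\arccos\int_0^1\sqrt f .$$

This map is injective, and we identify $F$ with $x(F)$.

**Proposition 1.** *The set $x(\mathcal F)$ is bounded and convex. It contains every $v\in\mathcal E$ with $\|v\|_\infty\le1/2$.*

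We measure the size of an input class $T\subset x(\mathcal F)$ by its Kolmogorov widths

$$d_N(T)=\inf_{\dim V\le N}\ \sup_{x\in T}\ \operatorname{dist}(x,V),$$

where $V$ ranges over linear subspaces of $\mathcal E$.

## 3 Gaussian Processes on $\mathcal F$

### 3.1 Covariance Functions

The covariance of $Z$ is $K(\|x(F)-x(F')\|)$. By Schoenberg's theorem [16], the continuous functions $K$ that give a covariance in every Euclidean dimension are exactly

$$K(t)=\int_{[0,\infty)}e^{-st^2}\mu(ds),\tag{1}$$

with $\mu$ a finite nonnegative measure. They include the Matérn functions. Fix $B\ge2$. A *model* is a pair $(K,\rho)$ with $K$ of the form (1), $K(0)\le B$ and $B^{-1}\le\rho\le B$. Let $\mathcal M$ be the set of all models.

Fix $J=[t_0,t_1]$ with $0<t_0<t_1$, and put $J_0=\{0\}\cup J$. For $E=J$ or $E=J_0$, define

$$\Delta_E(K_1,K_2)=\sup_{t,t'\in E}\big|(K_1-K_2)(t)-(K_1-K_2)(t')\big| .$$

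By analyticity, $\Delta_E$ vanishes exactly when $K_1-K_2$ is constant, so it quantifies the hypothesis of [15, Theorem 1]. Within a factor of two, $\Delta_{J_0}$ is the uniform distance on $J$ between the variograms $K_j(0)-K_j(t)$.

### 3.2 Asymptotic Properties

Given two models, let $\mathcal A=\int\sqrt{p_1p_2}$ be the Hellinger affinity between the two laws of the data. Orthogonality means zero affinity. Fix $\gamma\in[0,\infty)$ and recall that $r_n=n^{-1/(4\gamma+2)}$.

**Definition.** A design of size $n$ is *$\varepsilon$-separating on $E$* if its distinct points are at least $1/n$ apart and, for every two models in $\mathcal M$,

$$\Delta_E(K_1,K_2)\ge n^{\varepsilon}r_n\quad\Longrightarrow\quad \mathcal A\le\exp\Big(-n^{-\varepsilon}\,\frac{\Delta_E(K_1,K_2)^2}{r_n^2}\Big).\tag{2}$$

**Theorem 1.** *Let $T\subset x(\mathcal F)$ be convex, with $d_N(T)=N^{-\gamma+o(1)}$ and $t_1<\operatorname{diam}T$. For every $\varepsilon>0$ and all large $n$, there is a design of size $n$ in $T$ that is $\varepsilon$-separating on $J_0$.*

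Adding noise cannot decrease the affinity. Taking $\rho_1=\rho_2$ and $T=x(\mathcal F)$, for which $\gamma=0$ (Section 4), and letting $n\to\infty$, we recover [15, Theorem 1] for the covariances (1). That theorem also allows discontinuous $K$, which we do not treat.

The next result shows that the exponent in (2) is optimal.

**Theorem 2.** *Let $T\subset x(\mathcal F)$ satisfy $d_N(T)\le N^{-\gamma+o(1)}$. Consider the models $K_\tau(t)=\tau^{-1}e^{-t^2}$, $\rho=1$, with $\tau\in[1,2]$. For every $\varepsilon>0$ and all large $n$, every sequential design in $T$ satisfies*

$$\mathcal A\ge\exp\big(-n^{\varepsilon}(\tau_1-\tau_2)^2/r_n^2\big)\qquad\text{for all }\tau_1,\tau_2\in[1,2].$$

*Consequently, for any such designs and any estimators $\hat K_n$,*

$$\liminf_{n\to\infty}\ \sup_{\tau\in[1,2]}\mathbb P_\tau\big(\Delta_J(\hat K_n,K_\tau)\ge n^{-\varepsilon}r_n\big)\ge\tfrac12 .$$

Inputs are often sampled rather than chosen. Let $X$ be a random element of $x(\mathcal F)$ and $X'$ an independent copy. Let $P_N$ be the projection on the first $N$ vectors of an orthonormal sequence $(e_k)$ in $\mathcal E$, and put $a_N=N^{-\gamma-1/2}$. Assume that, for some constant $A$, the following hold for all $N\ge1$, almost surely.

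- **(A1)** $\|X-P_NX\|\le AN^{-\gamma}$.
- **(A2)** The conditional covariance operator of $X$ given $P_NX$ is at least $A^{-1}a_N^2(P_{2N}-P_N)$.
- **(A3)** Under the conditional law of $X$ given $P_NX$, every 1-Lipschitz real function $f$ satisfies $\mathbb P(|f-\mathbb Ef|>ta_N)\le Ae^{-t^2/A}$ for all $t>0$.
- **(A4)** $\mathbb P(\|X-X'\|\in I)\ge|I|/A$ for every interval $I\subset J$.

The coordinates of $X$ need not be independent.

**Theorem 3.** *Let $\gamma>0$ and assume (A1)–(A4). For every $\varepsilon>0$ and all large $n$, a design of $n$ independent copies of $X$, independent of $Z$ and of the noise, is $\varepsilon$-separating on $J$ with probability at least $1-n^{-2}$.*

Here $J$ cannot be replaced by $J_0$. On a design with distinct points, a component $e^{-st^2}$ becomes indistinguishable from noise as $s\to\infty$.

### 3.3 Covariance Estimation

Let $\mathcal M_0\subset\mathcal M$ contain the true model. It may be a parametric family or all of $\mathcal M$. Let $(\hat K,\hat\rho)$ be an estimator with values in $\mathcal M_0$ whose log-likelihood is within $1$ of the supremum over $\mathcal M_0$.

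**Theorem 4.** *For every $\varepsilon>0$ and all large $n$, on any design that is $\varepsilon$-separating on $E$,*

$$\sup_{(K,\rho)\in\mathcal M_0}\mathbb P_{K,\rho}\big(\Delta_E(\hat K,K)\ge n^\varepsilon r_n\big)\le n^{-2}.$$

Together, Theorems 1–4 show that the minimax rate over $\mathcal M$ is

$$n^{-1/(4\gamma+2)+o(1)}.$$

This holds for the loss $\Delta_{J_0}$ in the setting of Theorem 1, and for the loss $\Delta_J$ in the setting of Theorem 3. The estimator does not use $\gamma$.

## 4 Examples

**The whole space.** By Proposition 1, $x(\mathcal F)$ is convex and contains the orthogonal functions $\frac12\cos(2\pi kt)$. Its widths are therefore bounded below, so $\gamma=0$. In the setting of [15], the optimal rate is $n^{-1/2+o(1)}$.

**Smooth warpings.** A small ball of the Hölder space $C^\gamma$, intersected with $\mathcal E$, has widths of order $N^{-\gamma}$ [12]. The rate is $n^{-1/(4\gamma+2)+o(1)}$. For Lipschitz tangent vectors it is $n^{-1/6+o(1)}$.

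**Concave warpings.** The non-increasing $v\in\mathcal E$ with $\|v\|_\infty\le1/2$ represent concave distribution functions. Their widths have the same order as those of a ball of functions of bounded variation, namely $N^{-1/2}$ [12]. The rate is $n^{-1/4+o(1)}$.

**Random warpings.** Let $(e_k)$ be the non-constant Haar functions in their usual order. Let the $\omega_k$ be independent and uniform on $[-1,1]$, and put

$$X=c\sum_{k\ge1}k^{-\gamma-1/2}\omega_ke_k,\qquad 0<c\le(1-2^{-\gamma})/2 .$$

Then $\|X\|_\infty\le1/2$, and (A1) and (A2) are immediate. Condition (A3) follows from Gaussian concentration, since $\omega_k$ is a Lipschitz function of a Gaussian variable.

Condition (A4) holds for $J\subset(0,2c)$. Indeed, $c^2(\omega_1-\omega_1')^2$ has a density bounded below on $[t_0^2/2,t_1^2]$. The rest of $\|X-X'\|^2$ is independent of this term and is smaller than $t_0^2/2$ with positive probability.

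## 5 Conclusion

On convex classes with widths $N^{-\gamma+o(1)}$, microergodicity has a quantitative form whose exponent depends only on $\gamma$. Maximum likelihood attains this exponent on suitable chosen or random designs. We have not determined the factors $n^{o(1)}$. The lower bound applies to $\mathcal M$ and to any family containing the models of Theorem 2; it does not exclude faster rates in other parametric families.

## A Proofs

Throughout, $n$ is large. Constants $c,C>0$ may depend on the fixed data and on auxiliary fixed parameters, but not on $n$ or on the models. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

For a model, put $\psi(u)=K(\sqrt u)$. By (1),

$$|\psi^{(j)}(u)|\le C_ju^{-j}.\tag{3}$$

For two models, put $g=\psi_1-\psi_2$ and $\mathcal I=-4\log\mathcal A$.

We use the following interpolation inequality for the supremum norm on an interval $U$ [7, Chapter 2, §5]. For $0\le j<d$ and $0<\ell\le|U|$,

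$$\ell^j\|f^{(j)}\|_U\le C_d\big(\|f\|_U+\ell^d\|f^{(d)}\|_U\big).\tag{4}$$

*Proof of Proposition 1.* The inverse of $x$ is given by $\sqrt f=\cos\|v\|+v\sin\|v\|/\|v\|$. Hence

$$x(\mathcal F)=\{v\in\mathcal E:\ \|v\|<\pi/2,\ \ v+\|v\|\cot\|v\|>0\text{ a.e.}\}.$$

The function $t\cot t$ is concave and decreasing on $[0,\pi/2)$. So $v\mapsto\|v\|\cot\|v\|$ is concave, and the set is convex. The last claim follows from $\cot(1/2)>1$. □

**Lemma 1.** *Fix a design. Suppose that a linear image of $y$ has positive definite covariance matrices $\Sigma_1,\Sigma_2$ under the two models. Put $S=\Sigma_1+\Sigma_2$ and $H=\Sigma_1-\Sigma_2$. For every nonzero symmetric matrix $M$ and every integer $L\ge1$ with $3L$ at most the dimension,*

$$\text{(a) }\ \mathcal I\ge\frac{\|H\|_{HS}^2}{\sigma_1(S)^2},\qquad \text{(b) }\ \mathcal I\ge\frac{L\,\sigma_{3L}(H)^2}{\sigma_{L+1}(S)^2},\qquad\text{(c) }\ \mathcal I\ge\frac{(\operatorname{tr}MH)^2}{\operatorname{tr}(MSMS)} .$$

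*Proof.* Let $R=S^{-1/2}HS^{-1/2}$. The affinity of the two image laws is $\det(\mathrm{Id}-R^2)^{1/4}$, and it is at least $\mathcal A$. Thus $\mathcal I\ge\|R\|_{HS}^2$. This gives (a), and (c) follows by Cauchy–Schwarz.

For (b), let $\Pi$ project on the orthogonal complement of the $L$ leading eigenvectors of $S$. Then $\|\Pi H\Pi\|_{HS}\le\sigma_{L+1}(S)\|R\|_{HS}$. Since $H-\Pi H\Pi$ has rank at most $2L$, we have $\sigma_L(\Pi H\Pi)\ge\sigma_{3L}(H)$. □

The next lemma uses two devices from approximation theory: weighted truncation of a power series, as in [6], and a determinant bound for greedily chosen points, as in [8].

**Lemma 2.** *Let $T\subset\mathcal E$ be bounded, with $d_N(T)\le N^{-\gamma+o(1)}$.*

*(a) Let $-1/2<\beta<\gamma$ and $x_1,\dots,x_n\in T$. Put $G=[e^{-\|x_k-x_l\|^2}]$ and $Q_q=[\langle x_k,x_l\rangle^q]$ for integers $q\ge0$. For all $L,j\ge1$,*

$$\sum_{i>L}\sigma_i(G)\le C_\beta\, nL^{-2\beta},\qquad \sigma_j(Q_q)\le C_{\beta,q}\,nj^{-2\beta-1}.$$

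*(b) Suppose that $d_N(T)=N^{-\gamma+o(1)}$. For even $N$ there are $z_1,\dots,z_N\in T$, at mutual distances at least $d_N(T)/2$, whose Gram matrix $Q$ satisfies $\sigma_{N/2}(Q)\ge N^{-2\gamma-o(1)}$.*

*Proof.* (a) If $\beta\le0$, the first bound follows from $\operatorname{tr}G=n$. Otherwise fix $\beta<\beta'<\beta''<\gamma$. Choose an orthonormal sequence such that, for each $j$, the span of its first $2^{j+1}$ terms contains a $2^j$-dimensional space approximating $T$ within $C2^{-j\beta''}$. Write $x^{(k)}$ for the coordinates of $x$, and put $w_k=(k+1)^{2\beta'}$. Dyadic summation gives $\sup_{x\in T}\sum_kw_k(x^{(k)})^2<\infty$.

Summing over finitely supported multi-indices $\alpha$, we have

$$e^{-\|x-x'\|^2}=\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x'),\qquad\varphi_\alpha(x)=e^{-\|x\|^2}\prod_k\frac{(\sqrt2\,x^{(k)})^{\alpha_k}}{\sqrt{\alpha_k!}} .$$

With $w^\alpha=\prod_kw_k^{\alpha_k}$ and $p=1/(2\beta)$,

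$$\sum_\alpha w^\alpha\varphi_\alpha(x)^2=e^{2\sum_k(w_k-1)(x^{(k)})^2}\le C,\qquad\sum_\alpha(w^\alpha)^{-p}=\prod_k(1-w_k^{-p})^{-1}=:C_0<\infty .$$

At most $L$ indices satisfy $w^\alpha\le(L/C_0)^{2\beta}$. The other indices contribute to $G$ a positive semidefinite matrix of trace at most $CnL^{-2\beta}$. This proves the first bound, and hence $\sigma_j(G)\le Cnj^{-2\beta-1}$.

By the Schur product theorem, $Q_q\preceq q!\,2^{-q}[e^{2\langle x_k,x_l\rangle}]$. The last matrix is $G$ multiplied on both sides by a bounded diagonal matrix. This gives the second bound.

(b) Choose each $z_k$ at distance at least $d_N(T)/2$ from the span of its predecessors. Then $\det Q\ge(d_N(T)/2)^{2N}$. By (a) and $k!\ge(k/e)^k$, the product of the $N/2$ largest eigenvalues of $Q$ is at most $(CN^{-2\beta})^{N/2}$. The product of the others is at most $\sigma_{N/2}(Q)^{N/2}$. Therefore $\sigma_{N/2}(Q)\ge c_\beta\, d_N(T)^4N^{2\beta}$, and $\beta$ can be taken arbitrarily close to $\gamma$. □

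*Proof of Theorem 1.* We observe the process on translated copies of a small cloud of points. Up to smaller terms, the cross-covariance between two copies at distance $t$ is a multiple of $\psi'(t^2)Q$, with $Q$ from Lemma 2(b). This acts as about $N$ replicated measurements of $\psi'(t^2)$.

**Step 1: the design.** A translation changes neither the model nor the exponent of the widths. We may thus assume that $T$ contains $0$ and $t_3e$, where $\|e\|=1$ and $t_3>t_1$. Fix $t_2\in(t_1,t_3)$ and put

$$\eta=\min(\varepsilon,1)/80,\qquad h=n^{-\eta},\qquad d=\lceil3/\eta\rceil,\qquad\kappa=h^{17}.$$

Let $N$ be the largest multiple of $24$ with $N^{2\gamma+1}\le nh^7$, and let $m=\lceil N^{2\gamma}\rceil$. Take $z_1,\dots,z_N$ from Lemma 2(b).

All widths are positive, so we can fix linearly independent $w_1,\dots,w_d\in T$. Let $V=\operatorname{span}(e,w_1,\dots,w_d)$. The design has three blocks.

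1. Choose distinct points $v_1,\dots,v_m$ of the form $h^8\sum_jc_jw_j$, with integers $0\le c_j\le h^{-1}$. Observe at all points $te+v_i+\kappa z_k$ with $t\in h^6\mathbb Z\cap[0,t_1]$, $i\le m$ and $k\le N$. This uses at most $Chn\le n/3$ observations.
2. Choose $\lfloor n/(3d+3)\rfloor$ distinct points $v_i'$ of the form $h\sum_jc_jw_j$, with integers $0\le c_j\le h^{-1/2}$. This is possible because $h^{-d/2}\ge n$. Observe at $(t_2+jh^2)e+v_i'$ for $0\le j\le d$.
3. Make all remaining observations, at least $n/3$ of them, at $t_3e$.

Each point is a nonnegative combination of elements of $T$ with total weight at most one, so it lies in $T$. Distinct points are at distance at least $c\kappa\, d_N(T)\ge1/n$.

**Step 2: a matrix expansion.** For $N\times N$ matrices, write $R=O^*(\lambda)$ if, for every fixed $\theta\in(0,1)$,

$$\sigma_{\lceil\theta N\rceil}(R)\le\lambda N^{-2\gamma+o(1)},$$

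uniformly in the models. By Weyl's inequalities, this property is stable under sums of boundedly many terms. Matrices of bounded rank are $O^*(0)$. Matrices with entries $O(\lambda/n)$ are $O^*(\lambda)$, because $N/n\le N^{-2\gamma}$.

Let $\zeta=z_k-z_l$, and let $\pi_V$ be the projection on $V$. Let $P$ be a polynomial on $V$ of degree less than $d$, with coefficients $O(\lambda)$. For $0\le q<d$,

$$\big[P(\pi_V\zeta)\,\|\zeta\|^{2q}\big]_{k,l}=O^*(\lambda).\tag{5}$$

Indeed, expansion gives boundedly many terms $\lambda D_1Q_jD_2$ with $j\le q$ and $D_1,D_2$ bounded diagonal matrices, and Lemma 2(a) applies to $z_1,\dots,z_N$. If $q=0$, the matrix in (5) has bounded rank.

For $b$ in a bounded subset of $V$, Taylor's formula gives

$$f(\|b+\kappa\zeta\|^2)=\sum_{p+q<d}\frac{f^{(p+q)}(\|b\|^2)}{p!\,q!}\,\big(2\kappa\langle b,\zeta\rangle\big)^p\big(\kappa\|\zeta\|\big)^{2q}+O\big(\kappa^d\sup|f^{(d)}|\big),\tag{6}$$

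where the supremum is taken between $\|b\|^2$ and $\|b+\kappa\zeta\|^2$. After averaging over $b$, each term of the sum has the form (5).

**Step 3: the signal.** Let $U=[h^4,t_1^2]$ and $\delta=\|g'\|_U$. In this step and the next, assume $\delta\ge1/n$.

Apply (4) to $g'$ with $\ell=h^5$. By (3), $\ell^d\|g^{(d+1)}\|_U\le Ch^{d-4}\le C\delta$. Hence

$$\|g^{(j)}\|_U\le C\delta h^{-5(j-1)},\qquad1\le j\le d.\tag{7}$$

It follows that $g'$ has constant sign and $|g'|\ge\delta/2$ on an interval $U_0\subset U$ of length $ch^5$. Choose a grid value $t$ of block 1 such that $t^2$ is within $Ch^6$ of the midpoint of $U_0$.

Let $W_k$ be the average over $i$ of the observations at $v_i+\kappa z_k$. Let $W_k'$ be the corresponding average at $te+v_i+\kappa z_k$. We apply Lemma 1 to $(W,W')\in\mathbb R^{2N}$. An off-diagonal block of $H$ is

$$H_\times=\Big[m^{-2}\sum_{i,j}g(\|b_{ij}+\kappa\zeta\|^2)\Big]_{k,l},\qquad b_{ij}=te+v_i-v_j .$$

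Both $\|b_{ij}\|^2$ and $\|b_{ij}+\kappa\zeta\|^2$ equal $t^2+O(h^7)$, so they lie in $U_0$. Expand by (6).

- The terms with $q=0$ have bounded rank.
- The term $(p,q)=(0,1)$ is $-2\kappa^2\bar gQ$ plus a matrix of rank at most two. Here $\bar g$ is an average of values of $g'$ on $U_0$, so $|\bar g|\ge\delta/2$.
- If $q\ge1$ and $p+q\ge2$, then by (7) the coefficients are at most $C\delta\kappa^2(\kappa h^{-5})^{p+q-1}\le C\delta\kappa^2h$.
- The remainder has entries at most $C\delta h^{12d}\le C\delta\kappa^2h/n$.

Thus $H_\times=-2\kappa^2\bar gQ+O^*(\delta\kappa^2h)$. Since $h\le N^{-\eta}$, Lemma 2(b) and Weyl's inequality give

$$\sigma_{N/4}(H)\ge\sigma_{N/4}(H_\times)\ge\delta\kappa^2N^{-2\gamma-o(1)}.\tag{8}$$

**Step 4: the variance.** Under either model, $W$ and $W'$ both have covariance

$$\Big[m^{-2}\sum_{i,j}\psi(\|v_i-v_j+\kappa\zeta\|^2)\Big]_{k,l}+\frac\rho m\,\mathrm{Id}.$$

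The terms $i=j$ and the noise form a positive semidefinite matrix of trace at most $2BN/m$. This matrix is $O^*(1)$, because $m\ge N^{2\gamma}$. No regularity of $\psi$ at zero is needed here.

For $i\ne j$ we have $\|v_i-v_j\|\ge ch^8$, which is much larger than $\kappa$. By (3), the coefficients in (6) are at most $C(\kappa h^{-16})^{p+q}\le C$, and the remainder is at most $Ch^d\le C/n$. These terms are also $O^*(1)$.

So the two diagonal blocks of $S$ equal a matrix $S_0=O^*(1)$. Since $S\preceq2\operatorname{diag}(S_0,S_0)$, we get $\sigma_{N/12+1}(S)\le N^{-2\gamma+o(1)}$. Lemma 1(b) with $L=N/12$, together with (8), yields

$$\mathcal I\ge N^{1-o(1)}\kappa^4\delta^2\ge h^{76}\delta^2/r_n^2\qquad\text{if }\delta\ge1/n.\tag{9}$$

**Step 5: the origin.** In block 3, differences of disjoint pairs of observations are independent $\mathcal N(0,2\rho)$ variables. Lemma 1(a) gives $\mathcal I\ge cn(\rho_1-\rho_2)^2$.

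In block 2 we use high-order increments, as in [1]. For each $i$, take the $d$-th difference of the $d+1$ observations attached to $v_i'$. These differences have a common variance. The difference of its values under the two models is

$$\nu=\binom{2d}{d}\big(g(0)+\rho_1-\rho_2\big)+\sum_{0<|j|\le d}(-1)^j\binom{2d}{d+j}g(j^2h^4).$$

The derivative of order $2d$ of $e^{-s\|x\|^2}$ in direction $e$ is bounded by $Cs^de^{-s\|x\|^2/2}\le C\|x\|^{-2d}$. The points $v_i'$ are at least $ch$ apart. By (1), the covariance of two distinct differences is therefore at most $Ch^{4d}h^{-2d}\le C/n$ in absolute value. For this vector of differences, $\sigma_1(S)\le C$, and Lemma 1(a) gives $\mathcal I\ge cn\nu^2$.

The coefficients of the values of $g$ in $\nu$ sum to zero. Moreover, $U$ contains $[t_0^2,t_1^2]$ and the points $j^2h^4$ for $1\le j\le d$, and $g$ oscillates by at most $C\delta$ on $U$. With (9), we obtain for every $\delta\ge0$

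$$\Delta_{J_0}\le C\big(\delta+|\nu|+|\rho_1-\rho_2|\big)\le C/n+Ch^{-38}r_n\sqrt{\mathcal I}.$$

If $\Delta_{J_0}\ge n^\varepsilon r_n$, the term $C/n$ can be absorbed into the left side. Since $76\eta<\varepsilon$, (2) follows. □

*Proof of Theorem 2.* First fix the design. Let $\lambda_j$ be the eigenvalues of the matrix $G$ of Lemma 2, and let $p_\tau$ be the centered Gaussian density with covariance $\mathrm{Id}+G/\tau$.

For $\lambda\ge0$ and $\tau\ge1$, the function $\tau\mapsto(1+\lambda/\tau)^{-1}$ is concave, and

$$0\le\partial_\tau^2\log(1+\lambda/\tau)=\tau^{-2}-(\tau+\lambda)^{-2}\le2\min(1,\lambda).$$

Put $\bar\tau=(\tau_1+\tau_2)/2$. Applying the first fact to the quadratic form and the second to the determinant gives, for every $y$,

$$\sqrt{p_{\tau_1}(y)p_{\tau_2}(y)}\ge p_{\bar\tau}(y)\exp\Big(-\tfrac18(\tau_1-\tau_2)^2\sum_j\min(1,\lambda_j)\Big).\tag{10}$$

By Lemma 2(a), the sum is at most $L+C_\beta nL^{-2\beta}$. Take $L=\lceil n^{1/(2\beta+1)}\rceil$ with $\beta$ close to $\gamma$. The sum is then at most $n^\varepsilon/r_n^2$, for all designs in $T$.

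For a sequential design, condition on its auxiliary randomness. The conditional density of $y_i$ given the past is the fixed-design one, evaluated at the inputs selected. Hence the joint density of $y$ is $p_\tau(y)$ computed with the design generated by $y$. Inequality (10) holds pointwise and $p_{\bar\tau}$ still integrates to one. Integration proves the first claim.

Now take $\tau_1=1$ and $\tau_2=1+Cn^{-\varepsilon}r_n$, with $C$ so large that $\Delta_J(K_{\tau_1},K_{\tau_2})\ge2n^{-\varepsilon}r_n$. Then $\mathcal A\to1$, so the total variation distance between the two laws tends to zero. The two events $\{\Delta_J(\hat K_n,K_{\tau_j})<n^{-\varepsilon}r_n\}$ are disjoint, and the second claim follows. □

*Proof of Theorem 3.* We apply Lemma 1(c) with a matrix that correlates the observations with the high-order coordinates of the inputs. This is related to average derivative estimation [10] and to moment estimators of signal strength in regression [9].

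Fix $0<\eta<\min\{\varepsilon/9,\ \gamma/(2\gamma+1)\}$. Put $h=n^{-\eta}$, $N=\lceil r_n^{-2}\rceil$ and $a=a_N$, so that $a^2\asymp1/n$. Write

$$V=P_NX,\qquad Y=X-V,\qquad\xi=Y-\mathbb E(Y|V),\qquad\Gamma=\operatorname{Cov}(X|V).$$

Primes refer to $X'$. Let $D=\|X-X'\|^2$ and $D_V=\|V-V'\|^2$. By (A1) and (A3),

$$\|\xi\|\le Ca\sqrt N,\qquad\|\Gamma\|\le Ca^2,\qquad\operatorname{tr}\Gamma\le CNa^2,\qquad\|\langle\xi,\xi'\rangle\|_{L^p}\le C_pa^2\sqrt N.\tag{11}$$

For Lipschitz $f$ and $v\in\mathcal E$, (A3) and Cauchy–Schwarz give

$$\big|\mathbb E[\langle v,\xi\rangle f(X)\mid V]\big|\le Ca\operatorname{Lip}(f)\,\langle\Gamma v,v\rangle^{1/2}.\tag{12}$$

Split $U=[t_0^2,t_1^2]$ into $\lceil h^{-2}\rceil$ equal intervals $[b,b+3\ell]$. To each associate $I=[b,b+2\ell]$ and

$$m_I(X,X')=\mathbf 1\{D_V\in I\}\,\langle\xi,\xi'\rangle .$$

Let $M_I$ be the matrix with zero diagonal and off-diagonal entries $m_I(X_i,X_j)/(n(n-1))$. Put $G_s=[e^{-s\|X_i-X_j\|^2}]$ and $G_\infty=\mathrm{Id}$.

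**Step 1: separation.** Condition on $X'$ and $P_jX$. By (A2) and (A3), $\|X-X'\|$ has second moment at least $ja_j^2/A$ and variance at most $Ca_j^2$. For large $j$ its mean is thus at least $2cj^{-\gamma}$, and (A3) gives

$$\mathbb P(\|X-X'\|\le cj^{-\gamma})\le Ae^{-c^2j/A}.$$

Take $j=\lceil C\log n\rceil$. With probability at least $1-n^{-3}$, all design points are at least $c(\log n)^{-\gamma}$ apart. On this event, the off-diagonal entries of $G_s$ are at most $n^{-10}$ for all $s\ge h^{-1}$.

**Step 2: fluctuations of the design.** We claim that, with probability at least $1-n^{-2}$, the event of Step 1 holds and, for all $I$ and all $s,s'\in[0,\infty]$,

$$\big|\operatorname{tr}(M_IG_s)-\mathbb E[m_Ie^{-sD}]\big|+\big(\operatorname{tr}(M_IG_sM_IG_{s'})\big)^{1/2}\le Ch^{-2}\sqrt N a^4.\tag{13}$$

For a kernel $\chi$ with values in a Hilbert space, let $\mathbb U\chi$ be the average of $\chi(X_i,X_j)$ over $i\ne j$. For $p\ge2$,

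$$\|\mathbb U\chi-\mathbb E\chi\|_{L^p}\le C_p\Big(\frac{\|\mathbb E(\chi|X)\|_{L^p}+\|\mathbb E(\chi|X')\|_{L^p}}{\sqrt n}+\frac{\|\chi\|_{L^p}}n\Big).\tag{14}$$

To see this, use the Hoeffding decomposition and Burkholder's inequality $\|\sum d_i\|_{L^p}\le C_p(\sum\|d_i\|_{L^p}^2)^{1/2}$ for Hilbert-valued martingale differences [4]. Apply it once to the linear terms. For the degenerate term, apply it in the larger index and then, conditionally, in the smaller one.

Let $\Phi_s$ be a feature map with $\langle\Phi_s(x),\Phi_s(x')\rangle=e^{-s\|x-x'\|^2}$. It has unit norm and is $\sqrt{2s}$-Lipschitz. Define the operator

$$B_sv=\mathbb E[\langle v,\xi\rangle\Phi_s(X)\mid V].$$

By (12), $\|B_sv\|\le Ca\sqrt s\,\langle\Gamma v,v\rangle^{1/2}$. Hence $\|B_s\|\le C\sqrt s\,a^2$ and $\|B_s\|_{HS}\le C\sqrt{sN}\,a^2$.

Take $s,s'\le h^{-1}$ and $\chi=m_I\,\Phi_s(X)\otimes\Phi_{s'}(X')$. Then $\|\mathbb U\chi\|^2=\operatorname{tr}(M_IG_sM_IG_{s'})$. Conditioning on $(V,V')$, and on $(X,V')$, gives respectively

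$$\|\mathbb E\chi\|\le\mathbb E\big[\|B_s\|\,\|B'_{s'}\|_{HS}\big]\le Ch^{-1}\sqrt Na^4,$$

$$\|\mathbb E(\chi|X)\|\le\mathbb E\big[\|B'_{s'}\xi\|\ \big|\ X\big]\le Ch^{-1}\sqrt Na^3 .$$

The second bound also holds given $X'$, and $\|\chi\|_{L^p}\le C_p\sqrt Na^2$ by (11).

The scalar kernel $m_Ie^{-sD}=m_I\langle\Phi_s(X),\Phi_s(X')\rangle$ satisfies the same bounds on its conditional means and its $L^p$ norm. By (14) and $a^2\asymp1/n$, the left side of (13) has $L^p$ norm at most $C_ph^{-1}\sqrt Na^4$.

Apply Markov's inequality with $p=30/\eta$. Take a union bound over $I$ and over $s,s'$ in a grid of $[0,h^{-1}]$ of mesh $n^{-10}$. This proves (13) on the grid, outside an event of probability $n^{-3}$.

Moving $s,s'$ to the nearest grid points changes the traces and the expectation by $O(n^{-10})$. For values above $h^{-1}$, this follows from Step 1 and from the fact that $D\ge t_0^2$ whenever $m_I\ne0$. Since $a^8\asymp n^{-4}$, the claim follows.

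**Step 3: the signal.** Take two models with $\Delta_J\ge n^\varepsilon r_n$, and let $\delta=\|g'\|_U$. Then $\delta\ge\Delta_J/|U|\ge h^{-5}N^{-1/2}\ge1/n$.

By (3) and (4), applied to $g'$ with length $h$ and order at least $1/\eta$, we have $\|g''\|_U\le C\delta/h$. So on one interval $[b,b+3\ell]$ of the partition, $g'$ has constant sign and $|g'|\ge\delta/2$. Take the corresponding $I$.

By the choice of $\eta$, $0\le D-D_V\le4A^2N^{-2\gamma}\le\ell$. Hence (A4) gives

$$\mathbb P(D_V\in I)\ge\mathbb P\big(D\in[b+\ell,b+2\ell]\big)\ge ch^2.\tag{15}$$

Condition on $V,V'$ with $u=D_V\in I$, and write

$$g(D)=g'(u)\|Y-Y'\|^2+\phi(Y,Y').$$

Since $\xi$ and $\xi'$ are conditionally independent and centered,

$$\mathbb E\big[\langle\xi,\xi'\rangle\|Y-Y'\|^2\mid V,V'\big]=-2\operatorname{tr}(\Gamma\Gamma'),$$

and $\operatorname{tr}(\Gamma\Gamma')\ge A^{-2}Na^4$ by (A2).

The mixed derivative of $\phi$ in $Y$ and $Y'$ is

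$$-2\big(g'(D)-g'(u)\big)\mathrm{Id}-4g''(D)\,(Y-Y')\otimes(Y-Y').$$

For $\|Y\|,\|Y'\|\le AN^{-\gamma}$, its norm is at most $\Lambda=CN^{-2\gamma}\delta/h\le Ch\delta$.

We apply (12) twice, extending Lipschitz functions from this ball when needed. Subscripts $k$ denote coordinates along $e_k$. First, for fixed $v_1,v_2$ in the ball, $\phi(v_1,\cdot)-\phi(v_2,\cdot)$ is $\Lambda\|v_1-v_2\|$-Lipschitz. So $v\mapsto\mathbb E[\xi_k'\phi(v,Y')\mid V,V']$ is Lipschitz with constant $Ca\Lambda(\Gamma'_{kk})^{1/2}$. The second application gives

$$\big|\mathbb E[\xi_k\xi_k'\phi\mid V,V']\big|\le Ca^2\Lambda(\Gamma_{kk}\Gamma_{kk}')^{1/2}.$$

By (11), the sum over $k$ is at most $Ch\delta Na^4$.

Thus, on $\{D_V\in I\}$, the conditional mean of $\langle\xi,\xi'\rangle g(D)$ has constant sign and modulus at least $c\delta Na^4$. With (15),

$$|\mathbb E[m_Ig(D)]|\ge ch^2\delta Na^4.\tag{16}$$

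**Step 4: conclusion.** Given the design, $y$ has covariance $\int G_s\,\mu(ds)+\rho G_\infty$, a mixture of total mass at most $2B$. Integrate (13) against these mixtures and use (16). We obtain

$$|\operatorname{tr}(M_IH)|\ge ch^2\delta Na^4-Ch^{-2}\sqrt Na^4,\qquad\operatorname{tr}(M_ISM_IS)\le Ch^{-4}Na^8 .$$

Since $\delta\ge h^{-5}N^{-1/2}$, the first term dominates in the first inequality. Lemma 1(c) gives

$$\mathcal I\ge ch^8N\delta^2\ge ch^8\Delta_J^2/r_n^2 .$$

As $8\eta<\varepsilon$, this proves (2). The event of Step 2 does not depend on the models, so the conclusion holds for all pairs at once. □

*Proof of Theorem 4.* We follow the standard argument that combines affinity bounds with a covering of the model; see [19].

The nonzero squared distances in the design lie in $[n^{-2},\pi^2]$. Cover this range by $O(\log n)$ intervals $[u/2,3u/2]$. Each $\psi$ is holomorphic and bounded by $B$ in the right half-plane. On such an interval, therefore,

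$$\psi(z)=\sum_{j\ge0}c_j\Big(\frac{z-u}u\Big)^j,\qquad|c_j|\le B,\qquad\Big|\frac{z-u}{u}\Big|\le\frac12 .$$

Keep $O(\log n)$ coefficients on each interval. Round them, as well as $\psi(0)$ and $\rho$, to multiples of $n^{-5}$. This partitions $\mathcal M$ into at most $\exp(C\log^3n)$ classes. Within a class, the covariance matrices of $y$ differ entrywise by at most $n^{-4}$, hence by at most $n^{-3}$ in operator norm.

All these matrices are at least $B^{-1}\mathrm{Id}$. On the event $\|y\|^2\le n^2$, the log-likelihoods within a class thus differ by at most $\frac12(nB+B^2n^2)n^{-3}\le1$. This event fails with probability at most $2ne^{-n/(4B)}$.

Call a model *distant* if its $\Delta_E$-distance from the truth is at least $n^\varepsilon r_n$. Choose a distant representative in each class that contains one. If the estimator is distant and $\|y\|^2\le n^2$, then some representative has likelihood ratio at least $e^{-2}$ against the truth.

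For a fixed representative, apply Markov's inequality to the square root of this ratio. By (2), the probability is at most $e\,\mathcal A\le e\exp(-n^\varepsilon)$. The total probability is therefore at most

$$2ne^{-n/(4B)}+e\exp\big(C\log^3n-n^\varepsilon\big)\le n^{-2}.\qquad\square$$
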